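\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amssymb,mathtools}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{On the Resonance of Ideal Hamiltonian Monte Carlo\\ with Partial Refreshment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimally tuned partial refreshment speeds up Ideal Hamiltonian Monte Carlo on quadratic potentials by a factor $\sqrt{\kappa}$. We show that with the same tuning the whole gain is lost on a smooth, strongly convex potential in three dimensions. More generally, for $d\geq3$, $\kappa\geq18$, every fixed persistence and every fixed integration time $T<\pi/\sqrt L$, we determine up to absolute constants the worst-case total variation mixing time from distance $R$, as $R\to\infty$. It is of order $\kappa\log R$ for the Gaussian-optimal tuning, and of order $\kappa^{3/4}\log R$ if the persistence is re-optimized at the same $T$. When $\kappa$ is large and $d$ exceeds a fixed power of $\kappa$, the Gaussian-optimal tuning can also need $\Omega(\kappa\log d)$ iterations from the standard Gaussian initialization around the mode.
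\end{abstract}

\section{Introduction}
Ideal Hamiltonian Monte Carlo (HMC) samples from $\pi_x\propto e^{-f}$ on $\R^d$ by alternating random updates of a velocity with the exact flow of
\begin{equation}\label{eqn:hmc}
dx_t=v_t\,dt\qquad dv_t=-\nabla f(x_t)\,dt\,.
\end{equation}
The flow conserves $\Ham(x,v)=f(x)+\frac12\|v\|^2$, so all dissipation comes from the velocity updates. We study the partially refreshed version below \cite{horowitz,jiang} on the class $\mathcal F_d$ of $C^2$ potentials with $\mu I\preceq\nabla^2f\preceq LI$. We write $\kappa=L/\mu$, $x_*$ for the minimizer of $f$, and $\rho_k$ for the law of $x_k$.

\begin{algorithm}[H]
\caption{Ideal HMC with partial refreshment}\label{alg}
\begin{algorithmic}
\Require $(x_0,v_0)\sim\rho_0\otimes\mathcal N(0,I_d)$, integration time $T>0$, persistence $\eta\in[0,1)$
\For{$k=1,2,\dots$}
\State $v\gets\eta v+\sqrt{1-\eta^2}\,\xi$ with a fresh $\xi\sim\mathcal N(0,I_d)$
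\State Follow \eqref{eqn:hmc} for time $T$ and record the position as $x_k$
\State $v\gets\eta v+\sqrt{1-\eta^2}\,\xi'$ with a fresh $\xi'\sim\mathcal N(0,I_d)$
\EndFor
\end{algorithmic}
\end{algorithm}

On quadratic potentials, Jiang \cite[Proposition 1]{jiang} obtains $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations in Wasserstein-2 distance with
\begin{equation}\label{eqn:tuning}
T=\frac{\pi}{\sqrt L+\sqrt\mu}\,,\qquad \eta=\frac{1-\sin(\pi/(1+\sqrt\kappa))}{\cos(\pi/(1+\sqrt\kappa))}\,,
\end{equation}
and these parameters are optimal for that class \cite{gouraud}. Jiang attributes the gain to the dissipation $(1-\eta^2)/T$ being of order $\sqrt\mu$, and asks how far this principle extends to general potentials. We show that it fails for \eqref{eqn:tuning}, and measure how the failure depends on $T$ and $\eta$.

Throughout, $0<T\sqrt L<\pi$, and
\[\theta:=\pi-T\sqrt L\,,\qquad \gamma:=1-\eta^2\,.\]
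Let $\tau(R)$ be the least $K$ such that $\TV(\rho_k,\pi_x)\leq1/4$ for all $k\geq K$, all $f\in\mathcal F_d$ and all deterministic $x_0$ with $\sqrt L\|x_0-x_*\|\leq R$. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide absolute constants. Our main result (Proposition \ref{prop:main}) is that for $d\geq3$ and $\kappa\geq18$,
\begin{equation}\label{eqn:main}
\liminf_{R\to\infty}\frac{\tau(R)}{\log R}\asymp\limsup_{R\to\infty}\frac{\tau(R)}{\log R}\asymp N:=\frac1{\gamma\theta}+\frac{\gamma}{\theta^2}+\frac{\gamma}{\mu T^2}\,.
\end{equation}
On quadratics the inverse convergence rate has order
\[N_0:=\frac1\gamma+\frac{\gamma}{\theta^2}+\frac{\gamma}{\mu T^2}\,,\]
so nonlinearity costs exactly a factor $1/\theta$ in the first term. Table \ref{tab} lists some consequences. The new lower bound is non-asymptotic in $R$ and also holds in $W_2$ (Proposition \ref{prop:slow}). In high dimension it holds from the usual initialization $\mathcal N(x_*,I/L)$ (Proposition \ref{prop:mode}), so finding the mode first does not remove it.

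\begin{table}[H]
\centering
\begin{tabular}{c|c||c|c}
\hline
$T$ & $1-\eta^2$ & Quadratics ($N_0$) & All of $\mathcal F_d$ ($N$)\\
\hline\hline
$\pi/(\sqrt L+\sqrt\mu)$ & $1$ (full refreshment) & $\kappa$ & $\kappa$\\
$\pi/(\sqrt L+\sqrt\mu)$ & as in \eqref{eqn:tuning} & $\kappa^{1/2}$ & $\kappa$\\
$\pi/(\sqrt L+\sqrt\mu)$ & $\kappa^{-1/4}$ (best order for $N$) & $\kappa^{3/4}$ & $\kappa^{3/4}$\\
$\pi/(2\sqrt L)$ & $\kappa^{-1/2}$ & $\kappa^{1/2}$ & $\kappa^{1/2}$\\
\hline
\end{tabular}
\caption{Order of the number of iterations per unit of $\log R$.}\label{tab}
\end{table}

The mechanism is as follows. A refreshment can only remove the kinetic energy present at that instant, so an oscillation with half-period exactly $T$ escapes damping. For a quadratic this requires curvature $(\pi/T)^2$, which exceeds $L$. With a nonlinear coupling, a harmonic of two slower coordinates can raise the frequency of the stiff coordinate from about $\sqrt L$ to $\pi/T$ while the Hessian stays below $L$. The slower coordinates need only a fraction of order $\theta$ of the energy to do so, and damping acts on this fraction alone. Each iteration then removes a fraction $\mathcal O(\gamma\theta)$ of the energy.

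\subsection{Related Work}
The closest works are \cite{jiang} and Gouraud, Le Bris, Majka and Monmarch\'e \cite{gouraud}. The latter compute the Gaussian rate for all parameters and warn that \eqref{eqn:tuning} can fail when $L$ is underestimated, because $T\sqrt L\geq\pi$ permits a linear resonance. In our example the bounds $\mu$ and $L$ are correct. For full refreshment and a fixed integration time, Chen and Vempala \cite{chen} show that the best order is $\kappa$. Monmarch\'e \cite{monmarche} proves entropy decay for partial refreshment when $T\sqrt L\leq1/4$. For under-damped Langevin dynamics \cite{cao,lu} and HMC with random integration times \cite{mw,mitra}, the Gaussian rate $\sqrt\mu$ is now known to extend to strongly log-concave targets. By \eqref{eqn:main}, quadratics do not predict the worst case for Algorithm \ref{alg}.

Failures of quadratic tuning are known for \emph{discretized} dynamics. They were found for the heavy-ball method by Lessard, Recht and Packard \cite{lessard} and by Goujaud, Taylor and Dieuleveut \cite{goujaud}; see also \cite{pasechnyuk}. Bou-Rabee \cite{bourabee} and Sharma \cite{sharma} transfer them to splitting schemes for Langevin dynamics. From this line of work we take the idea of following a stable deterministic trajectory at a scale where the noise is negligible. Those obstructions come from the discretization and rely on cycles. Here the flow is exact and the noiseless chain never gains energy, so a different example is needed. Internal resonance \cite{nayfeh}, the stability of symplectic matrices and normal forms \cite{arnold} are classical tools of mechanics.

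\section{Quadratic Potentials}
Two reductions are used throughout. First, two consecutive refreshments compose to one with persistence $\beta:=\eta^2=1-\gamma$, and the very first one does not change the law of the state. The positions in Algorithm \ref{alg} are therefore distributed as those of the chain $y_k=(x_k,v_k)$ with the step
\begin{equation}\label{eqn:step}
\text{follow \eqref{eqn:hmc} for time }T,\quad\text{then}\quad v\gets\beta v+\sqrt{1-\beta^2}\,\xi_k\,.
\end{equation}
We work with \eqref{eqn:step} from now on. Second, multiplying positions by $a>0$ replaces $(\mu,L,T)$ by $(\mu/a^2,L/a^2,aT)$ and leaves $\kappa,\theta,N,N_0,\tau$ unchanged. We may thus fix either $L$ or $T$.

For $f(x)=\omega^2\|x\|^2/2$, the step \eqref{eqn:step} acts on each coordinate through a $2\times2$ matrix with characteristic polynomial
\begin{equation}\label{eqn:char}
\lambda^2-(1+\beta)c\lambda+\beta\,,\qquad c=\cos(\omega T)\,.
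\end{equation}
Let $\varrho(\omega)$ be its spectral radius and $\varrho_*$ the maximum over $\omega\in[\sqrt\mu,\sqrt L]$. This radius is computed in \cite{gouraud}; we record the consequence that we need.

\begin{proposition}[Quadratic benchmark]\label{prop:quadratic}
We have $1-\varrho_*\asymp1/N_0$. If $\kappa\geq18$, then $\liminf_{R\to\infty}\tau(R)/\log R\gtrsim N_0$ in every dimension.
\end{proposition}
\begin{proof}
Replacing $c$ by $|c|$ does not change $\varrho$, and the roots then satisfy $(1-\lambda_1)(1-\lambda_2)=(1+\beta)(1-|c|)$. If they are not real, then $1-\varrho=1-\sqrt\beta\asymp\gamma$, and this identity gives $1-|c|\gtrsim\gamma^2$. If they are real, then $0\leq\lambda_2\leq\lambda_1<1$ and $\beta\leq\lambda_2\leq\sqrt\beta$. Hence $1-\lambda_2\asymp\gamma$, so $1-\varrho\asymp(1-|c|)/\gamma$ and $1-\varrho\leq\gamma$. In both cases $1-\varrho\asymp\min\{\gamma,(1-|c|)/\gamma\}$. The least value of $1-|c|$ has order $\min\{\theta^2,\mu T^2\}$, which proves the first claim.

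Take $\omega$ attaining $\varrho_*$ and start at $x_0=(R/\sqrt L)e_1$. For $\kappa\geq18$ we have $\varrho_*\geq\frac12\cos(\sqrt\mu T)>\frac13$, so $\log(1/\varrho_*)\asymp1/N_0$. Let $\lambda_1,\lambda_2$ now be the roots of \eqref{eqn:char}, with $|\lambda_1|=\varrho_*$. The means $m_k=\E x_k(1)$ satisfy
\[m_{k+1}-\lambda_2m_k=\lambda_1^k(c-\lambda_2)R/\sqrt L\,.\]
Here $c\neq\lambda_2$: the value of \eqref{eqn:char} at $c$ is $\beta(1-c^2)$, and for $\beta=0$ we have $\lambda_2=0\neq c$. Since $x_k(1)$ is Gaussian, $|m_k|\geq2/\omega$ implies $\TV(\rho_k,\pi_x)>1/4$. Therefore $R\varrho_*^{\tau(R)}$ stays bounded as $R\to\infty$, which gives the second claim.
\end{proof}

\section{A Resonant Strongly-Convex, Smooth Potential}\label{sec:example}
In this section $\kappa\geq18$ and $0<\gamma,\theta\leq\theta_0$, where $\theta_0$ is a small absolute constant that is decreased finitely many times. We normalize $T=\pi/3$, so that
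\[9-6\theta\leq L=9(1-\theta/\pi)^2\leq9\,,\qquad\mu\leq1/2\,.\]

\subsection{Construction}
The quadratic with frequencies $1,2,3$ has a coordinate with half-period $T$, but it is too stiff. We lower its curvature without changing its gradient on a surface filled by periodic orbits.

Let $P(c)=(c,2c^2-1)$. Since $\det(P,P')=2c^2+1>0$ and this parabola misses the positive vertical axis, $(r,c)\mapsto rP(c)$ is a diffeomorphism from $(0,\infty)\times\R$ onto a sector. We can therefore fix a function $Y$ on $\R^2$, positively homogeneous of degree one and smooth away from $0$, with $Y(P(c))=4c^3-3c$ for $|c|\leq2$. In particular
\begin{equation}\label{eqn:Y}
Y(\cos t,\cos2t)=\cos3t\,.
\end{equation}
Fix $h_0\in C_c^\infty(\R)$ with $h_0(s)=s$ on $[-1,1]$. Put $h(s)=\Lambda h_0(s/\Lambda)$, where $\Lambda>(1+2\|h_0''\|_\infty)\max_{\|z\|=1}|Y(z)|$. For $(u,z)\in\R\times\R^2$ define
\[G(u,z):=-\tfrac12u^2+\|z\|\,h(u/\|z\|)\,Y(z)-\tfrac12Y(z)^2\,,\]
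with the middle term equal to $0$ at $z=0$. On the open cone $|u|<\Lambda\|z\|$ we have $G=-\frac12(u-Y(z))^2$. This cone contains the surface $u=Y(z)$, $z\neq0$.

The middle term of $G$ is smooth on $\R^3\setminus\{0\}$, the last is smooth on $\R^2\setminus\{0\}$, and both are homogeneous of degree two. Thus $\nabla G$ is Lipschitz. For $z\neq0$ we have $\partial_u^2G=-1+h''(u/\|z\|)Y(z)/\|z\|\leq-\frac12$. Young's inequality for the mixed derivatives gives an absolute constant $C_0\geq1$ with
\[-C_0I\preceq\nabla^2G\preceq\diag(-\tfrac14,C_0,C_0)\quad\text{almost everywhere.}\]
Let $\delta_1,\delta_2\in(0,1/(4C_0)]$ be the absolute constants chosen in Lemma \ref{lem:floquet} below. Put $\sigma:=28\theta$ and
\begin{gather*}
F(x):=\tfrac12\left(x(1)^2+4x(2)^2+9x(3)^2\right)+G(u,z)\,,\\
u=\sqrt\sigma\,x(3)\,,\qquad z_j=\sqrt{\delta_j}\,x(j)\quad(j=1,2)\,.
\end{gather*}
Then $\nabla^2F\preceq\diag(\frac54,\frac{17}4,9-7\theta)$, and for small $\theta_0$,
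\begin{equation}\label{eqn:hessian}
\tfrac34I\preceq\nabla^2F\preceq(L-\theta)I\quad\text{almost everywhere.}
\end{equation}
Inside the cone, the dynamics \eqref{eqn:hmc} for $F$ read
\begin{equation}\label{eqn:scaled}
\ddot u=-9u+\sigma\,(u-Y(z))\,,\qquad\ddot z_j=-j^2z_j-\delta_j\,(u-Y(z))\,\partial_jY(z)\,.
\end{equation}
These equations also make sense for $\sigma\leq0$. By \eqref{eqn:Y}, for every $\sigma$ they have the $2\pi$-periodic solutions
\begin{equation}\label{eqn:orbits}
(u,z_1,z_2)=r\big(\cos3(t+s),\,\cos(t+s),\,\cos2(t+s)\big)\,,\qquad r>0,\ s\in\R\,.
\end{equation}
For $s=0$ the solution starts from rest, and $\dot u$ vanishes at every multiple of $T$.

\subsection{Stability under Damping}
We need these orbits to survive damping and noise, uniformly in the ratio $\gamma/\theta$. At $\sigma=0$, linearizing the $z$ equations around \eqref{eqn:orbits} with $s=0$ gives
\begin{equation}\label{eqn:linear}
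\ddot\zeta_j=-j^2\zeta_j+\delta_j\,n_j(t)\,\langle n(t),\zeta\rangle\,,\qquad n(t):=\nabla Y(P(\cos t))\,.
\end{equation}
Let $M_0$ be the $4\times4$ solution matrix of \eqref{eqn:linear} at time $2\pi$.

\begin{lemma}[Undamped linearization]\label{lem:floquet}
There are $\delta_1,\delta_2\in(0,1/(4C_0)]$ for which $M_0$ has eigenvalues $e^{\pm i\nu_1},e^{\pm i\nu_2}$ with $0<2\nu_1<\nu_2<1$.
\end{lemma}
\begin{proof}
Write $\zeta_j=(p_j\cos jt+q_j\sin jt)/\sqrt j$ and $\dot\zeta_j=\sqrt j(-p_j\sin jt+q_j\cos jt)$. The vector $\psi=(p_1,q_1,p_2,q_2)$ solves $\dot\psi=\diag(\delta_1J,\delta_2J)\,e(t)e(t)^\top\psi$, where
\[J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad e(t)=\Big(n_1\cos t,\ n_1\sin t,\ \tfrac{n_2}{\sqrt2}\cos2t,\ \tfrac{n_2}{\sqrt2}\sin2t\Big)^\top.\]

We claim that $S:=\int_0^{2\pi}ee^\top dt$ is positive definite. With $c=\cos t$, Euler's identity gives $\langle n,P\rangle=4c^3-3c$, and differentiation in $c$ gives $\langle n,P'\rangle=12c^2-3$. Hence
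\[n_1=\frac{-8c^4+6c^2-3}{2c^2+1}\,,\qquad n_2=\frac{8c^3}{2c^2+1}\,.\]
A linear relation among the entries of $e$ splits into its even and odd parts in $t$. These have the forms $a_1cn_1+a_2(2c^2-1)n_2\equiv0$ and $a_3n_1+2a_4cn_2\equiv0$. As $c\to0$ we have $n_1\to-3$ and $n_2\sim8c^3$, so all four coefficients vanish. This proves the claim.

Take $(\delta_1,\delta_2)=(a\delta,\delta)$ with $0<a\leq1$. Then $M_0$ is similar to $I+\delta\diag(aJ,J)S+\mathcal O(\delta^2)$. The matrix $\diag(aJ,J)S$ is similar to $S^{1/2}\diag(aJ,J)S^{1/2}$, which is invertible and skew-symmetric. Its eigenvalues are thus $\pm i\omega_1,\pm i\omega_2$ with $0<\omega_1\leq\omega_2$. As $a\to0$ the skew-symmetric matrix has a nonzero singular limit, so $\omega_1/\omega_2\to0$. Fix $a$ with $2\omega_1<\omega_2$.

For small $\delta$, the eigenvalues of $M_0$ are simple and equal $1\pm i\delta\omega_j+\mathcal O(\delta^2)$. Since $M_0$ preserves the symplectic form $\sum_j\delta_j^{-1}d\zeta_j\wedge d\dot\zeta_j$, its spectrum is invariant under $\lambda\mapsto1/\bar\lambda$. This map moves each eigenvalue by $\mathcal O(\delta^2)$, so for small $\delta$ it fixes each of them. They therefore lie on the unit circle, with $\nu_j=\delta\omega_j+\mathcal O(\delta^2)$.
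\end{proof}

Let $\Phi_i:\R^6\to\R^6$ denote $i$ steps of \eqref{eqn:step} for the potential $F$ with the noise set to zero. The map $\Phi_6$ covers one period. Put $x^\circ:=(\sqrt{\sigma/\delta_1},\sqrt{\sigma/\delta_2},1)$, so that $(x^\circ,0)$ lies on an orbit \eqref{eqn:orbits}, and $\|x^\circ\|\leq2$ for small $\theta_0$.

\begin{lemma}[Trapping cone]\label{lem:trap}
There are absolute constants $\theta_0>0$ and $C_1\geq1$ with the following property. For $0<\gamma,\theta\leq\theta_0$ and $\varepsilon:=(\gamma\theta)^3$, there is a set $\mathcal C\subset\{(x,v):x(3)>0\}$, invariant under positive scaling, that contains the ball of radius $\varepsilon$ around $(x^\circ,0)$. For every $y=(x,v)\in\mathcal C$:
\begin{enumerate}
\item[(i)] if $y'=(x',v')$ satisfies $\|y'-\Phi_6(y)\|\leq\varepsilon\,x(3)$, then $y'\in\mathcal C$ and $x'(3)\geq e^{-C_1\gamma\theta}x(3)$;
\item[(ii)] for $0\leq i\leq6$, the third position coordinate of $\Phi_i(y)$ has absolute value at least $\frac34x(3)$.
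\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Coordinates.} Use the variables $(u,\dot u,Z)$ with $Z=(z,\dot z)$. By \eqref{eqn:scaled}, $\Phi_6$ is jointly smooth in the state and in $(\gamma,\sigma)$ near the state $(1,0,(1,1,0,0))$ and $\gamma=\sigma=0$. It is also positively homogeneous of degree one in the state. Put $\varphi=\dot u/u$. For small $s$, the initial state of \eqref{eqn:orbits} has $\varphi=-3\tan3s$, and its value of $Z/u$ is a smooth function $Z_*(\varphi)$. Put $w=Z/u-Z_*(\varphi)$.

For $\sigma=0$, the flow over time $\pi/3$ sends $(u,\dot u)$ to its negative, so $\Phi_6$ sends it to $(u,\beta^6\dot u)$. In the coordinates $(u,\varphi,w)$ the map $\Phi_6$ therefore has the form
\begin{equation}\label{eqn:return}
u_+=(1+\sigma g_1)\,u\,,\qquad\varphi_+=\beta^6\varphi+\sigma g_2\,,\qquad w_+=W\,,
\end{equation}
where $g_1,g_2,W$ are smooth functions of $(\varphi,w,\gamma,\sigma)$ near $0$. Because the orbits \eqref{eqn:orbits} are periodic for every $\sigma$,
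\begin{equation}\label{eqn:vanish}
g_1=g_2=0\quad\text{and}\quad W=0\qquad\text{whenever }w=0\text{ and }\gamma=0\,.
\end{equation}
Moreover $\partial_wW(0)=M_0$.

By Lemma \ref{lem:floquet}, the eigenvalues of $M_0$ satisfy $\lambda_i\lambda_j\neq\lambda_l$ for all $i,j,l$. The numbers $\lambda_i\lambda_j-\lambda_l$ are the eigenvalues of $q\mapsto q\circ M_0-M_0q$ on homogeneous quadratic maps $q:\R^4\to\R^4$, so this operator is invertible. We can thus choose $q$ so that the coordinate change $w\mapsto w+q(w)$ removes the quadratic part of $W(0,\cdot,0,0)$. We use this new coordinate and keep the notation. Then \eqref{eqn:return} and \eqref{eqn:vanish} still hold, and in addition
\begin{equation}\label{eqn:normal}
\partial_w^2W(0)=0\,.
\end{equation}

\emph{Linear contraction.} Since $I-M_0$ is invertible, the implicit function theorem gives a smooth $w_*(\varphi,\gamma,\sigma)$ with $W(\varphi,w_*,\gamma,\sigma)=w_*$. By \eqref{eqn:vanish} it vanishes at $\gamma=0$, so
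\begin{equation}\label{eqn:center}
\|w_*\|+\|\partial_\varphi w_*\|=\mathcal O(\gamma)\,.
\end{equation}
The matrix $M(\varphi,\gamma,\sigma):=\partial_wW(\varphi,w_*,\gamma,\sigma)$ is close to $M_0$. It has simple eigenvalues $\lambda_i$ that depend smoothly on the parameters. We claim that $|\lambda_i|=\beta^3$ if $\sigma=0$, and also if $\gamma=0$ and $\sigma>0$.

If $\sigma=0$, then $u(t)$ does not depend on $Z$, and $u_+=u$. The map $Z\mapsto Z_+$ is composed of time-dependent Hamiltonian flows and six velocity contractions. The flows preserve $\sum_j\delta_j^{-1}dz_j\wedge d\dot z_j$, and each contraction multiplies it by $\beta$. At the fixed point $w_*$, the coordinate change above acts on the derivative by a similarity. So $\beta^{-3}M$ is similar to a symplectic matrix.

If $\gamma=0$ and $\sigma>0$, then $\Phi_6$ is a Hamiltonian flow that fixes every point $(u,\varphi,0)$. Its derivative there is similar to a symplectic matrix, and is block triangular with diagonal blocks $I_2$ and $M$.

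In both cases the spectrum of $\beta^{-3}M$ is invariant under $\lambda\mapsto1/\bar\lambda$. Its four points are close to four distinct points of the unit circle, so each is fixed. This proves the claim.

For $\gamma,\sigma\geq0$, the smooth function $|\lambda_i|-\beta^3$ thus vanishes when $\gamma\sigma=0$, and so it is $\mathcal O(\gamma\sigma)$. For small $\theta_0$ we get $|\lambda_i|\leq1-2\gamma$. Choose a smooth invertible complex matrix $V(\varphi,\gamma,\sigma)$ with $VMV^{-1}$ diagonal. Suppressing $\gamma$ and $\sigma$, write $\|\zeta\|_\varphi:=\|V\zeta\|$. These norms are uniformly equivalent to the Euclidean norm, and
\begin{equation}\label{eqn:norms}
\|M(\varphi)\zeta\|_\varphi\leq(1-2\gamma)\|\zeta\|_\varphi\,,\qquad\|\zeta\|_{\varphi'}\leq\big(1+\mathcal O(|\varphi'-\varphi|)\big)\|\zeta\|_\varphi\,.
\end{equation}

\emph{The cone.} By \eqref{eqn:center}, fix an absolute constant $D\geq1$ with $\|w_*(0)\|_0\leq D\gamma/2$. Define
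\[\mathcal C:=\big\{u>0,\ \ |\varphi|\leq\sqrt\sigma,\ \ \|w-w_*(\varphi)\|_\varphi\leq D\gamma\big\}\,.\]
On $\mathcal C$ we have $w=\mathcal O(\gamma)$, so $g_1,g_2=\mathcal O(\gamma)$ by \eqref{eqn:vanish}. For small $\theta_0$, \eqref{eqn:return} gives
\[u_+/u=1+\mathcal O(\gamma\sigma)\,,\qquad|\varphi_+|\leq(1-\gamma)\sqrt\sigma\,,\qquad|\varphi_+-\varphi|=\mathcal O(\gamma\sqrt\sigma)\,.\]
By \eqref{eqn:normal}, $\partial_w^2W=\mathcal O(\sqrt\sigma+\gamma)$ on the segment from $w_*(\varphi)$ to $w$. Taylor's formula and \eqref{eqn:center} yield
\[w_+-w_*(\varphi_+)=M(\varphi)\big(w-w_*(\varphi)\big)+\mathcal O\big((\sqrt\sigma+\gamma)\gamma^2\big)\,.\]
Together with \eqref{eqn:norms}, this shows for small $\theta_0$ that
\[\|w_+-w_*(\varphi_+)\|_{\varphi_+}\leq(1-2\gamma)D\gamma+\mathcal O\big((\sqrt\sigma+\gamma)\gamma^2\big)\leq(1-\gamma)D\gamma\,.\]
So $\Phi_6(y)$ satisfies the last two constraints of $\mathcal C$ with margins $\gamma\sqrt\sigma$ and $D\gamma^2$.

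A perturbation of size $\varepsilon x(3)$ in $(x,v)$ changes $(u,\dot u,Z)$ by at most $\varepsilon u/\sqrt\sigma$. It changes $\log u$, $\varphi$ and $w$ by $\mathcal O(\gamma^3\theta^{5/2})$, which is negligible compared with both margins and with $\gamma\theta$. This proves (i). The same estimate shows that $\mathcal C$ contains the stated ball, whose center has $\varphi=0$ and $w=0$. Finally, (ii) follows by continuity from $|\cos(3iT)|=1$.
\end{proof}

\subsection{Slow Mixing}
Let $f$ be the convolution of $F$ with a smooth probability density supported in the unit ball. Then $f\in C^\infty(\R^3)$ satisfies \eqref{eqn:hessian} everywhere, so $f\in\mathcal F_3$. It does not depend on $\eta$. Also $\|\nabla f-\nabla F\|\leq9$, which gives $\|x_*\|\leq12$. Integration by parts gives $\E_{\pi_x}\langle x-x_*,\nabla f(x)\rangle=3$, and hence $(\E_{\pi_x}\|x\|^2)^{1/2}\leq14$.

\begin{proposition}[Three-dimensional example]\label{prop:slow}
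Let $\kappa\geq18$, $0<\gamma,\theta\leq\theta_0$ and $R\geq(\gamma\theta)^{-13}$, with the normalization $T=\pi/3$. Run Algorithm \ref{alg} on this $f$, from the point $Rx^\circ$ or from $\mathcal N(Rx^\circ,I/L)$. Then for all $k\leq\log R/(2C_1\gamma\theta)$,
\[\TV(\rho_k,\pi_x)\geq0.9\qquad\text{and}\qquad W_2(\rho_k,\pi_x)\geq\tfrac1{20}\,e^{-C_1\gamma\theta k}\,W_2(\rho_0,\pi_x)\,.\]
\end{proposition}
\begin{proof}
For small $\theta_0$, the number $R$ is large and the number of steps considered is at most $R$. By a union bound, with probability at least $0.99$ the vectors $x_0-Rx^\circ$, $v_0$ and all the $\xi_k$ involved have norm at most $R^{1/4}$. We work on this event. Then $y_0\in\mathcal C$ and $x_0(3)\geq R/2$. Since $\nabla F$ is $9$-Lipschitz and $\|\nabla f-\nabla F\|\leq9$, Gr\"onwall's lemma gives
\[\|y_{6j+i}-\Phi_i(y_{6j})\|=\mathcal O(R^{1/4})\,,\qquad0\leq i\leq6\,.\]
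If $x_{6j}(3)\geq\sqrt R/2$, this error is at most $\varepsilon x_{6j}(3)$, because $R^{-1/4}\leq(\gamma\theta)^{1/4}\varepsilon$. By induction and Lemma \ref{lem:trap}(i), throughout the stated range,
\[y_{6j}\in\mathcal C\qquad\text{and}\qquad x_{6j}(3)\geq\tfrac12Re^{-C_1\gamma\theta j}\geq\tfrac12\sqrt R\,.\]
Lemma \ref{lem:trap}(ii) then gives $|x_k(3)|\geq\frac14Re^{-C_1\gamma\theta k}\geq\frac14\sqrt R$ for every $k$ in the range. Markov's inequality under $\pi_x$ proves the first bound. The second follows from $W_2(\rho_k,\pi_x)\geq(\E\|x_k\|^2)^{1/2}-14$ and $W_2(\rho_0,\pi_x)\leq3R$.
\end{proof}

\begin{remark}
The example has condition number at most $12$. Appending two independent Gaussian coordinates with curvatures $\mu$ and $L$ makes both Hessian bounds exact and preserves the total variation bound.
\end{remark}

\subsection{Initialization near the Mode}
A distant start is often avoided by computing $x_*$ and drawing $x_0\sim\mathcal N(x_*,I/L)$ \cite{dwivedi}. In high dimension we can move the mode to the bad starting point by changing the potential on a set that the chain does not visit.

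\begin{proposition}[Standard initialization]\label{prop:mode}
Let $\kappa\geq18$, $0<\gamma,\theta\leq\theta_0$ and $d\geq(\gamma\theta)^{-65}$. There is a $C^\infty$ potential in $\mathcal F_d$ on which Algorithm \ref{alg}, started from $\mathcal N(x_*,I/L)$, has $\TV(\rho_k,\pi_x)\geq1/2$ for all $k\leq\log d/(10C_1\gamma\theta)$.
\end{proposition}
\begin{proof}
Put $R=d^{1/5}$, $n=d-3$ and $g=\nabla f(Rx^\circ)$, so that $\|g\|\leq20R$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $(x,\tilde x)\in\R^3\times\R^n$ define
\[f_0(x,\tilde x)=f(x)+\tfrac12\|\tilde x\|^2\,,\qquad f_1(x,\tilde x)=f_0(x,\tilde x)-\langle g,x\rangle\,\chi\big(\|(x,\tilde x)\|/R^2\big)\,.\]
The added term has Hessian of norm $\mathcal O(1/R)$, which is at most $\theta$ for small $\theta_0$. So $f_1\in\mathcal F_d$ by \eqref{eqn:hessian}, and its minimizer is $(Rx^\circ,0)$.

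The two potentials agree where $\|\tilde x\|\geq R^2=d^{2/5}$, and differ by at most $20d^{3/5}$ elsewhere. Under the target for $f_0$, the event $\|\tilde x\|<d^{2/5}$ has probability $e^{-\Omega(d)}$. Hence the two targets are within total variation $0.1$ of each other.

Run the chain for $f_0$ from $\mathcal N((Rx^\circ,0),I/L)$. At the start of each step, the $n$ pairs $(\tilde x(i),\tilde v(i))$ are i.i.d.\ centered Gaussians with covariance at least $I_2/9$. Indeed, this holds initially and is preserved by rotations and by refreshments. A standard Gaussian $n\times2$ matrix has least singular value at least $\sqrt n-\sqrt2-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{davidson}. So with probability $1-e^{-\Omega(d)}$, during each of the first $R$ steps,
\[\min_t\|\tilde x\cos t+\tilde v\sin t\|\geq\sqrt n/6>d^{2/5}\,.\]
On this event the chains for $f_0$ and $f_1$, driven by the same noise, coincide. Proposition \ref{prop:slow} applied to the first three coordinates now gives total variation at least $0.9-0.1-0.1$ for $f_1$.
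\end{proof}

\section{Matching Upper Bound}
We now show that no potential in $\mathcal F_d$ gives a larger order than $N$. Normalize $L=1$, $x_*=0$ and $f(0)=0$. The first inequality below controls the motion during a flight by the velocities at its two ends, up to a term that will nearly telescope. The second uses the familiar cross term $\langle x,v\rangle$.

\begin{lemma}[One flight]\label{lem:flight}
Let $f\in\mathcal F_d$ and let $(x_t,v_t)$ solve \eqref{eqn:hmc} on $[0,T]$. Put $b=\|v_0\|^2+\|v_T\|^2$ and $A=T\int_0^T\|\nabla f(x_t)\|^2dt$. Then
\begin{align}
T\big[\langle v_t,\nabla f(x_t)\rangle\big]_0^T&\geq\tfrac\theta\pi A-4b\,,\label{eqn:fast}\\
\big[\langle x_t,v_t\rangle\big]_0^T&\leq3T(A+b)-T\,\Ham(x_0,v_0)\,,\label{eqn:slow}
\end{align}
and $T^2\|\nabla f(x_T)\|^2\lesssim A+b$.
\end{lemma}
\begin{proof}
With $H_t=\nabla^2f(x_t)$ we have $\ddot v=-H_tv$. Define $Q(w)=\int_0^T(\|\dot w\|^2-w^\top H_tw)\,dt$, so that $[\langle v,\nabla f\rangle]_0^T=-Q(v)$. Write $v=\ell+w$, where $\ell$ is affine and $w$ vanishes at $0$ and $T$. Integration by parts shows that $v$ and $w$ are $Q$-orthogonal, so $-Q(v)=Q(w)-Q(\ell)$. Convexity gives $TQ(\ell)\leq\|v_T-v_0\|^2\leq2b$. Wirtinger's inequality gives
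\[TQ(w)\geq\Big(1-\frac{T^2}{\pi^2}\Big)T\int_0^T\|\dot w\|^2dt\geq\frac\theta\pi\big(A-\|v_T-v_0\|^2\big)\,,\]
and \eqref{eqn:fast} follows.

Next, $\|v_t-v_0\|\leq\sqrt A$, so $\|v_t\|^2\leq2(A+b)$. By convexity,
\[\tfrac d{dt}\langle x,v\rangle=\|v\|^2-\langle x,\nabla f(x)\rangle\leq\|v\|^2-f(x)=\tfrac32\|v\|^2-\Ham\,,\]
which gives \eqref{eqn:slow}. Finally, $T\|\nabla f(x_T)\|\leq\sqrt A+T^2\sup_t\|v_t\|$ because $\nabla f$ is $1$-Lipschitz.
\end{proof}

\begin{lemma}[Energy decay]\label{lem:energy}
There is an integer $K$ with $2\leq K\lesssim N$, independent of $d$ and $f$, such that for every $f\in\mathcal F_d$ and every initial law of the chain \eqref{eqn:step},
\[\E\Ham(y_K)\leq\tfrac12\E\Ham(y_0)+2K\gamma d\,.\]
\end{lemma}
\begin{proof}
Let $E_k=\E\Ham(y_k)$, assume $E_0<\infty$, and let $K$ be arbitrary for now. Let $v_k^-$ be the velocity just before the $k$-th refreshment. Then
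\begin{equation}\label{eqn:balance}
E_k=E_{k-1}-\tfrac12(1-\beta^2)\big(\E\|v_k^-\|^2-d\big)\leq E_{k-1}+\gamma d\,,
\end{equation}
so $E_k\leq m:=E_0+K\gamma d$ for $k\leq K$. Write $S_b,S_A,S_\Ham$ for the sums of the expectations of $b,A,\Ham$ over the first $K$ flights. Summing \eqref{eqn:balance} and using $1-\beta^2\geq\gamma$ gives $\sum_k\E\|v_k^-\|^2\leq2m/\gamma$. Since $\E\|v_k\|^2\leq\E\|v_k^-\|^2+d$ and $\E\|v_0\|^2\leq2m$, we get $S_b\lesssim m/\gamma$.

For any function $p(x,v)$ that is linear in $v$, we have $\E p(y_k)=\beta\,\E p(x_k,v_k^-)$. The expected increments of $p$ over the flights therefore sum to
\begin{equation}\label{eqn:telescope}
\E p(y_K)-\E p(y_0)+\gamma\sum_{k=1}^K\E p(x_k,v_k^-)\,.
\end{equation}
Take $p=\langle v,\nabla f(x)\rangle$, which satisfies $|p|\leq\Ham$ because $\|\nabla f\|^2\leq2f$. Lemma \ref{lem:flight}, \eqref{eqn:telescope} and the Cauchy--Schwarz inequality give
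\[\theta S_A\lesssim S_b+m+\gamma\sqrt{S_b(S_A+S_b)}\,,\qquad\text{hence}\qquad S_A\lesssim\Big(\frac1{\gamma\theta}+\frac\gamma{\theta^2}\Big)m\,.\]
Now take $p=\langle x,v\rangle$, and use $|p|\leq\Ham/\sqrt\mu$ and $\|x\|^2\leq2\Ham/\mu$. From \eqref{eqn:slow},
\[S_\Ham\lesssim S_A+S_b+\frac{m+\gamma\sqrt{S_bS_\Ham}}{T\sqrt\mu}\,,\qquad\text{hence}\qquad S_\Ham\lesssim S_A+S_b+\frac m{T\sqrt\mu}+\frac{\gamma m}{\mu T^2}\,.\]
Since $1/(T\sqrt\mu)\leq1/\gamma+\gamma/(\mu T^2)$, we obtain $S_\Ham\leq CNm$ for an absolute constant $C$. By \eqref{eqn:balance}, $E_K\leq S_\Ham/K+K\gamma d$. The choice $K=\max\{2,\lceil2CN\rceil\}$ proves the lemma, as $N\geq1/\pi$.
\end{proof}

\begin{proposition}[Mixing time from a distant start]\label{prop:main}
Let $0<T\sqrt L<\pi$ and $\eta\in[0,1)$. There is an absolute constant $C$ such that, in every dimension,
\[\tau(R)\leq CN\log R+K_0\qquad\text{for all }R\geq1\,,\]
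where $K_0<\infty$ depends only on $d,\kappa,\theta,\eta$. If $d\geq3$ and $\kappa\geq18$, then also $\liminf_{R\to\infty}\tau(R)/\log R\gtrsim N$, so \eqref{eqn:main} holds.
\end{proposition}
\begin{proof}
\emph{Lower bound.} Proposition \ref{prop:quadratic} gives the order $N_0$. If $\gamma>\theta_0$ or $\theta>\theta_0$, then $1/(\gamma\theta)\lesssim N_0$ and we are done. Otherwise Proposition \ref{prop:slow}, with $d-3$ independent Gaussian coordinates appended, gives $\tau(7R)\geq\log R/(2C_1\gamma\theta)$ for all large $R$.

\emph{Upper bound.} We use Harris' theorem in the following form \cite{hairer}. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal P\Ham\leq\frac12\Ham+B$, and that $\mathcal P(y,\cdot)\geq\alpha\nu$ on $\{\Ham\leq5B\}$ for some $\alpha>0$ and some probability measure $\nu$. Then $\mathcal P$ is a strict contraction in total variation weighted by $1+a\Ham$. Both $a>0$ and the contraction factor depend only on $\alpha$ and $B$.

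Take for $\mathcal P$ the $K$-step kernel of Lemma \ref{lem:energy}, with $B=2K\gamma d$. We check the minorization uniformly in $f$. For fixed $x$, let $X(v)$ be the position at time $T$ of the flow from $(x,v)$. By Gr\"onwall's lemma, $X$ is $e^\pi$-Lipschitz. The difference of two such trajectories solves $\ddot\Delta=-\bar H_t\Delta$ with $0\preceq\bar H_t\preceq I$ and $\Delta_0=0$. Hence $s=\|\Delta\|$ satisfies $\ddot s\geq-s$ as long as it is positive. It follows that $\dot s\sin t-s\cos t\geq0$, so $s/\sin t$ is nondecreasing on $(0,\pi)$, and
\[\|X(v)-X(v')\|\geq\sin(T)\,\|v-v'\|\,.\]
Thus $X$ is a bi-Lipschitz diffeomorphism of $\R^d$.

Now start from a state with $\Ham\leq5B$. In this paragraph, all bounds depend only on $d,\kappa,\theta,\eta$. The state after the first flight is bounded, so the refreshed velocity has a density bounded below on bounded sets. The point $X(0)$ is bounded by conservation of energy. Hence the velocities that $X$ maps into the unit ball are bounded, and so are the corresponding final velocities. After the second refreshment, $y_2$ therefore has a density bounded below on the product of two unit balls. Applying the remaining $K-2$ steps gives the minorization, with $\alpha$ independent of $f$.

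If $\|x_0\|\leq R$, then $\E\Ham(y_0)\leq(R^2+d)/2$. After $K\lceil2\log_2R\rceil$ steps, Lemma \ref{lem:energy} bounds the expected energy by $d+2B$. The invariant law has expected energy at most $2B$ by the same lemma. Harris' theorem then brings the total variation distance in phase space below $1/4$ in a further number of steps that depends only on $d,\kappa,\theta,\eta$. This distance is nonincreasing and dominates $\TV(\rho_k,\pi_x)$.
\end{proof}

\begin{corollary}[Consequences for tuning]\label{cor}
Let $d\geq3$ and $\kappa\geq18$.
\begin{enumerate}
\item[(i)] For the tuning \eqref{eqn:tuning}, $\tau(R)\asymp\kappa\log R$ for all large $R$. If $\kappa$ exceeds an absolute constant and $d\geq\kappa^{65}$, then some potential in $\mathcal F_d$ needs $\Omega(\kappa\log d)$ iterations to reach total variation $1/4$ from $\mathcal N(x_*,I/L)$.
\item[(ii)] For $T=\pi/(\sqrt L+\sqrt\mu)$ we have $\inf_\eta N\asymp\kappa^{3/4}$, and this order is attained when $1-\eta^2\asymp\kappa^{-1/4}$.
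\item[(iii)] For $T\leq\pi/(\sqrt L+\sqrt\mu)$, the best total integration time per unit of $\log R$ has order
\[\inf_\eta\,TN\asymp\frac1{\sqrt{\mu\,(\pi-T\sqrt L)}}\,.\]
\end{enumerate}
\end{corollary}
\begin{proof}
The condition $T\leq\pi/(\sqrt L+\sqrt\mu)$ says that $\sqrt\mu T\leq\theta$, and then $N\asymp1/(\gamma\theta)+\gamma/(\mu T^2)$. The least order of this sum is $1/(T\sqrt{\mu\theta})$, attained at $\gamma=T\sqrt{\mu/(\pi\theta)}\leq1$. This proves (iii). At the endpoint, $\theta=\sqrt\mu T=\pi/(1+\sqrt\kappa)$, which gives (ii). For \eqref{eqn:tuning} we have $\gamma=2\sin\theta/(1+\sin\theta)\asymp\theta$, so $N\asymp\kappa$. For large $\kappa$ we also have $\gamma,\theta\leq\theta_0$ and $\gamma\theta\geq1/\kappa$. Propositions \ref{prop:main} and \ref{prop:mode} now give (i).
\end{proof}

\section{Discussion}
Beyond quadratics, dissipation of order $\sqrt\mu$ does not by itself give acceleration. For distant starts, the rate $\sqrt\mu$ per unit of integration time requires $T\sqrt L$ to stay a constant away from $\pi$, whereas quadratics only need a margin of order $\kappa^{-1/2}$. Taking $T=\pi/(2\sqrt L)$ provides the larger margin and costs a constant factor on quadratics. The short integration time $T=1/(2\sqrt L)$ with $\eta=1-1/\sqrt\kappa$, which \cite{jiang} considers for general potentials, also has $N\asymp\sqrt\kappa$, so our example is no obstacle to that proposal.

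The matching upper bound concerns the coefficient of $\log R$. We have not estimated $K_0$, and so we do not prove that $N$ times a logarithm bounds the whole mixing time uniformly in the dimension. Our lower bounds use starts that are far from equilibrium in some coordinates, and they leave open whether the factor $1/\theta$ is present from a warm start. We have also not computed $\theta_0$, so the example does not say at which condition numbers the slowdown becomes visible in practice.

\end{document}
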